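# Minimax estimation of the calibration function from validation data in errors-in-variables models with bounded support

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the calibration function $E(X|X+U=z)$ from $N$ validation observations, when the covariate $X$ and the measurement error $U$ are independent and lie in a known cube of $\mathbb R^p$. The loss is the mean squared error over the whole distribution of the surrogate, without trimming. Suppose that the covariate density is bounded in $L_r$, $1\le r\le\infty$, and that the error density is Hölder of order $s\le1$ or has two bounded continuous derivatives ($s=2$). We show that the minimax risk is of exact order $N^{-1+p/(r(p+s))}$. For bounded covariate densities, it is of order $1/N$, in any dimension, if and only if the modulus of continuity allowed for the error density is $O(1/\log(1/t))$. The upper bounds follow from an oracle inequality in Hellinger distance that holds for every covariate distribution on the cube, including singular ones.

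*Keywords:* Regression calibration, minimax lower bound, oracle inequality, matrix Bernstein inequality.

## 1. Introduction

Frees (1994) observed that the density of a sum of independent variables can often be estimated at the parametric rate from observations of the summands. Schick and Wefelmeyer (2004), Giné and Mason (2007) and Nickl (2009) developed limit theory for such estimators in function space norms. Goldfeld et al. (2020) studied parametric rates in Kullback–Leibler and $\chi^2$ divergence when one summand has a known Gaussian distribution.

In errors-in-variables regression one observes a surrogate $Z=X+U$, and estimation often proceeds through the calibration function $h(z)=E(X|Z=z)$. Sepanski, Knickerbocker and Carroll (1994) estimate $h$ from validation data by kernel regression. Geng and Koul (2022), in constructing minimum distance (m.d.) estimators of the slope, use the independence of $X$ and $U$ to estimate the numerator of $h$ as a convolution. Their Lemma 3.1 asserts a pointwise root-$N$ rate. Their theory needs twice differentiable densities and discards observations outside a compact set on which the density of $Z$ has a known positive lower bound. Their bandwidth conditions (3.12), (3.15) and (3.16) also force $p\le3$ whenever $N$ is at most of the order of the primary sample size.

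It is natural to ask how much the independence of $X$ and $U$ can deliver. We answer this for variables supported in a known cube and the risk $E\|\hat h(Z)-h(Z)\|^2$. The difficulty is that $h$ is a ratio whose denominator may be arbitrarily small. Root-$N$ estimates of the numerator and denominator in $L_1$ or $L_2$ guarantee only a risk of order $N^{-1/2}$. To reach $1/N$ we estimate convolutions of two unknown distributions in Hellinger distance. We know of no earlier minimax rates for this calibration problem.

Section 2 gives lower and upper bounds over $L_r$ balls of covariate densities. A risk of order $1/N$ is possible exactly when $r=\infty$ and the error densities have a logarithmic modulus of continuity. Neither trimming nor low dimension is needed. Section 3 proves the underlying oracle inequality, which bounds the cost of not knowing the covariate distribution. Section 4 applies the result to the m.d. estimator under the symmetry assumptions of Geng and Koul. The longer proofs are in the Appendix. Our results concern rates of integrated risk. We do not obtain limit distributions, and the estimator is not designed for efficient computation.

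## 2. Minimax risk of the calibration function

Let $Q=[-1/2,1/2]^p$. Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or operator norm. Assume

$$Z=X+U,\qquad X,U\in Q\ \text{ independent}.\tag{2.1}$$

Let $P$ be the law of $X$, $f$ its density if it has one, and $g$ the density of $U$. The validation sample is equivalent to $N$ independent copies $(X_k,U_k)$ of $(X,U)$. In all risks, $Z$ is independent of this sample.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It satisfies

$$\omega(b)\min(1,t/b)\le\omega(t),\qquad 0<b,t\le1.\tag{2.2}$$

Fix $L\ge1$. Let $\mathcal G_\omega$ be the class of densities $g$ that vanish off $Q$ and satisfy

$$g\le L,\qquad |g(u)-g(v)|\le L\,\omega(|u-v|),\quad u,v\in Q.\tag{2.3}$$

In this section we also allow $\omega(t)=t^2$. Then $\mathcal G_\omega$ denotes the densities in $C^2(\mathbb R^p)$ that vanish off $Q$ and whose partial derivatives of orders $0,1,2$ are bounded by $L$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$ and $L$.

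Define

$$R_N(r,\omega):=\inf_{\hat h}\ \sup_{\|f\|_r\le L,\ g\in\mathcal G_\omega}E\|\hat h(Z)-h(Z)\|^2,\qquad 
\delta_N:=\max_{1\le n\le N}\frac nN\,\omega(2^{-n}),$$

and let $b_N\in(0,1]$ solve $Nb^p\omega(b)=1$. Note that $\delta_N\ge1/(4N)$.

**Theorem 2.1.** *Assume (2.1) and $L\ge L_0$, where $L_0$ depends only on $p$. For all $N\ge1$ and $1\le r\le\infty$,*

$$c\Big\{\frac{b_N^{-p/r}}N+\omega(2^{-N})\Big\}\le R_N(r,\omega)\le C\Big\{\frac{b_N^{-p/r}}N+\delta_N\Big\}.$$

*One estimator attains the upper bound for all $r$. The lower bound remains true if $g$ is required to be symmetric about zero.*

The two bounds agree whenever $n\omega(2^{-n})$ is bounded or nondecreasing. The following consequences are immediate.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, with constants that may also depend on $\omega$:*

*(a) If $\omega(t)=t^s$ with $0<s\le1$ or $s=2$, then $R_N(r,\omega)\asymp N^{-1+p/(r(p+s))}$.*

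*(b) $R_N(r,\omega)=O(1/N)$ if and only if $r=\infty$ and $\sup_{0<t<1}\omega(t)\log(1/t)<\infty$.*

*(c) If $\omega(t)\asymp\{\log(e/t)\}^{-\beta}$ with $\beta>0$, then $R_N(\infty,\omega)\asymp N^{-\min(\beta,1)}$.*

The upper bound is a special case of a bound for each individual $P$. Let $K_b$ be the uniform density on $bQ$, and put

$$\mathcal C_N(P):=\inf\Big\{\frac{\|f_0+P_1*K_b\|_\infty}N+P_1(Q)\,\omega(b)\Big\}.$$

The infimum is over $0<b\le1$ and all decompositions $P(dx)=f_0(x)dx+P_1(dx)$ into nonnegative measures.

**Theorem 2.2.** *Under (2.1), there is a $Q$-valued estimator $\hat h$, depending only on $N$ and $\mathcal G_\omega$, such that for every law $P$ on $Q$ and every $g\in\mathcal G_\omega$,*

$$E\|\hat h(Z)-h(Z)\|^2\le C\{\mathcal C_N(P)+\delta_N\}.$$

Theorem 2.2 is proved in Section 3.

**Proof of Theorem 2.1.** The lower bound is proved in the Appendix. For the upper bound with $r=\infty$, take $P_1=0$ in Theorem 2.2. For $r<\infty$, take $b=b_N$, $T=b^{-p/r}$ and $f_0=fI(f\le LT)$. Hölder's inequality gives $P_1*K_b\le LT$. Also $P_1(Q)\le(LT)^{1-r}\int f^r\le LT^{1-r}$. Because $T^{1-r}\omega(b)=Tb^p\omega(b)=T/N$, we get $\mathcal C_N(P)\le3LT/N$. □

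**Remark 2.1.** For twice differentiable error densities, the rate runs from $N^{-2/(p+2)}$ at $r=1$ to $1/N$ at $r=\infty$. Thus two derivatives are far more than is needed when $f$ is bounded, and are not enough under any $L_r$ bound with $r<\infty$, even for $p=1$.

**Example 2.1.** Suppose $P(x+bQ)\le Lb^d$ for all $x$ and $0<b\le1$, where $0\le d\le p$. This holds, for instance, if $d$ of the covariates have a joint density bounded by $L$ and the others are arbitrary. For $\omega(t)=t^s$, taking $P_1=P$ gives a risk of $O(N^{-s/(s+p-d)})$. The exponent involves only the codimension $p-d$.

## 3. The cost of an unknown covariate distribution

For nonnegative integrable functions, let $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. Then $H$ is a metric, $H^2$ is jointly convex, and $H^2(a,b)\le\|a-b\|_1$.

Let $\omega$ be a modulus and $\mathcal G$ any nonempty subset of $\mathcal G_\omega$. Fix a known Borel function $\xi:Q\to[0,1]$, and put

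$$\mu(dx):=\xi(x)P(dx),\qquad q:=g*\mu,\qquad \mu_n(\cdot):=\frac1n\sum_{k=1}^n\xi(X_k)I(X_k\in\cdot).$$

For any subprobability measure $\nu$ on $Q$, define the oracle risk

$$A_n(\nu):=\inf_{\tilde q}\ \sup_{g\in\mathcal G}EH^2(\tilde q,g*\nu).$$

Here $\tilde q\ge0$ is based on $U_1,\dots,U_n$ and may depend on $\nu$.

**Theorem 3.1.** *Under (2.1), there is an estimator $\hat q\ge0$, depending only on $N$, $\mathcal G$ and $\xi$, such that for every law $P$ on $Q$ and every $g\in\mathcal G$,*

$$EH^2(\hat q,q)\le C\Big\{\max_{1\le n\le N}\frac nN A_n(\mu)+\delta_N\Big\}.\tag{3.1}$$

The proof uses the following lemma, proved in the Appendix. It shows that $\mu_n$ can replace $\mu$ for all candidate error densities at once, provided the tolerance grows with the distance from the truth.

**Lemma 3.1.** *Let $g\in\mathcal G_\omega$, $0<\alpha\le1$ and $d(\gamma):=H(\gamma*\mu,g*\mu)$. Put*

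$$\Xi_n:=\sup_{\gamma\in\mathcal G_\omega}\big\{H(\gamma*\mu_n,\gamma*\mu)-\alpha\,d(\gamma)\big\}\ge0.$$

*Then $E\Xi_n^2\le C_\alpha\delta_n$ for all $P$, $\xi$ and $n$, where $C_\alpha$ depends only on $\alpha,p,L$.*

Below, $\|W\|_{(m)}:=(E\|W\|^m)^{1/m}$ for a random variable or operator $W$.

**Proof of Theorem 3.1.** For $N=1$ take $\hat q=0$. Let $N\ge2$ and $\alpha=1/24$.

*Construction.* Let $\mathcal M$ be the countable set of subprobability measures on $Q$ that are supported on finitely many rational points and have rational masses. By (2.2) and (2.3),

$$\|\gamma(\cdot-x)-\gamma\|_1\le C\omega(|x|),\qquad \gamma\in\mathcal G_\omega,\ |x|\le1.\tag{3.2}$$

Hence $\mathcal M$ is dense among subprobability measures for the pseudometric $\sup_{\gamma\in\mathcal G}H(\gamma*\nu,\gamma*\nu')$. For each $\nu\in\mathcal M$ and each $n$, fix an oracle estimator with maximal risk at most $A_n(\nu)+1/n$.

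Take disjoint blocks of the sample of sizes $n_i=\lfloor N2^{-i}\rfloor$, $1\le i\le I:=\lfloor\log_2N\rfloor$, and process them in the order $i=I,\dots,1$. We maintain an estimate $\tilde d$ of the function $d$ on $\mathcal G$, starting from $\tilde d=0$. Given a new block of size $n$, with weighted empirical measure $\mu_n$, put

$$J(\nu):=\sup_{\gamma\in\mathcal G}\big\{H(\gamma*\nu,\gamma*\mu_n)-2\alpha\tilde d(\gamma)\big\}_++A_n(\nu)^{1/2}.$$

Let $\hat\mu$ be the first member of $\mathcal M$, in a fixed enumeration, with $J(\hat\mu)\le\inf_{\mathcal M}J+n^{-1/2}$. Apply the oracle estimator for $\hat\mu$ to the $U$'s of this block, and call the result $\hat q$. Replace $\tilde d(\gamma)$ by $H(\gamma*\hat\mu,\hat q)$. The output is the last $\hat q$. All suprema can be taken over a countable dense set, so the procedure is measurable.

*One step.* Before the step, let

$$\Delta:=\sup_{\gamma\in\mathcal G}\{|\tilde d(\gamma)-d(\gamma)|-d(\gamma)/2\}\ge0,$$

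so that $d/2-\Delta\le\tilde d\le3d/2+\Delta$. Initially $\Delta\le1$. Both terms of $J$ are Lipschitz for the above pseudometric, so $\inf_{\mathcal M}J\le J(\mu)$. Since $\alpha d\le2\alpha\tilde d+2\alpha\Delta$,

$$J(\hat\mu)\le B:=\Xi_n+2\alpha\Delta+A_n(\mu)^{1/2}+n^{-1/2}.$$

By the triangle inequality, for every $\gamma\in\mathcal G$,

$$H(\gamma*\hat\mu,\gamma*\mu)\le B+2\alpha\tilde d(\gamma)+\Xi_n+\alpha d(\gamma)\le2B+4\alpha d(\gamma).\tag{3.3}$$

Let $e:=H(\hat q,g*\hat\mu)$. The $U$'s of the block are independent of $(\hat\mu,B)$, so

$$E(e^2|\hat\mu,B)\le A_n(\hat\mu)+1/n\le2B^2.$$

Because $d(g)=0$, (3.3) gives $H(\hat q,q)\le e+2B$. Using (3.3) again, the new value of $\Delta$ is at most $e+4B$. Thus both $H(\hat q,q)$ and the new $\Delta$ have $\|\cdot\|_{(2)}$ norm at most

$$6\|B\|_{(2)}\le\tfrac12\|\Delta\|_{(2)}+C\{A_n(\mu)+\delta_n\}^{1/2},$$

by Lemma 3.1.

*Iteration.* Let $T$ be the quantity in braces in (3.1). Since $n\delta_n$ is nondecreasing and $n_i\ge N2^{-i-1}$, we have $A_{n_i}(\mu)+\delta_{n_i}\le2^{i+1}T$. Therefore the output satisfies

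$$\|H(\hat q,q)\|_{(2)}\le2^{-I}+C\sum_{i=1}^I2^{1-i}(2^{i+1}T)^{1/2}\le CT^{1/2}.\qquad\square$$

**Proof of Theorem 2.2.** Take $\mathcal G=\mathcal G_\omega$. When $\omega(t)=t^2$, this class lies in the Lipschitz class with constant $pL$, so Theorem 3.1 still applies.

Fix $b$ and a decomposition as in the definition of $\mathcal C_N(P)$. Let $T=\|f_0+P_1*K_b\|_\infty$ and $\tilde f=\xi f_0+(\xi P_1)*K_b$. Then $0\le\tilde f\le T$, and $\tilde f$ vanishes off $2Q$. An oracle may use $\tilde q(z)=n^{-1}\sum_k\tilde f(z-U_k)$. This has mean $\tilde f*g(z)$ and variance at most $(T/n)\tilde f*g(z)$. Hence $EH^2(\tilde q,\tilde f*g)\le3^pT/n$. Moreover,

$$H^2(\tilde f*g,q)\le P_1(Q)\|g*K_b-g\|_1\le CP_1(Q)\omega(b),$$

by (3.2) or, when $\omega(t)=t^2$, by Taylor's formula and the symmetry of $K_b$. It follows that

$$(n/N)A_n(\mu)\le C\,\mathcal C_N(P),\qquad n\le N.\tag{3.4}$$

Fix a coordinate $j$. Apply Theorem 3.1 with $\xi_\pm(x)=1/2\pm x_j$, obtaining estimators $\hat q_\pm$ of $q_\pm$. The density of $Z$ is $f_Z=q_++q_-$, and $h_j=q_+/f_Z-1/2$. Define $\hat h_j=\hat q_+/(\hat q_++\hat q_-)-1/2$, with $\hat h_j=0$ where the denominator vanishes. Then, pointwise,

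$$f_Z\,(\hat h_j-h_j)^2\le(\sqrt{\hat q_+}-\sqrt{q_+})^2+(\sqrt{\hat q_-}-\sqrt{q_-})^2.\tag{3.5}$$

Indeed, let $x=(\sqrt{q_-},\sqrt{q_+})$ and $y=(\sqrt{\hat q_-},\sqrt{\hat q_+})$. The claim is clear if either is zero. Otherwise let $A,A'$ be their polar angles. Then $|\hat h_j-h_j|=|\sin^2A-\sin^2A'|\le|\sin(A-A')|$, and $\|x\|\,|\sin(A-A')|\le\|x-y\|$.

Integrate (3.5), sum over $j$, and use (3.1) and (3.4). □

**Remark 3.1.** For $\mathcal G=\mathcal G_\omega$, the last term of (3.1) is needed. Suppose (3.1) held for all $\xi$ with $\delta'_N$ in place of $\delta_N$. The preceding proof and the lower bound for $r=\infty$ would then give $\omega(2^{-N})\le C(\delta_N'+1/N)$. So the additive term can be taken to be $O(1/N)$ exactly when $\omega(t)=O(1/\log(1/t))$.

## 4. M.D. estimation without trimming

Let $(Y_i,Z_i)$, $1\le i\le n$, be a primary sample, independent of the validation data, from the model $Y=X'\theta+\varepsilon$ with $\varepsilon$ independent of $(X,U)$. With $\hat h$ from Theorem 2.2, put $\hat h_i=\hat h(Z_i)$, $e_i(t)=Y_i-t'\hat h_i$ and

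$$\hat V(x,t):=\frac1n\sum_{i=1}^n\hat h_i\big[I(e_i(t)\le x)-I(-e_i(t)<x)\big],\qquad \hat M(t):=\int\|\hat V(x,t)\|^2dx.$$

Let $\hat\theta$ minimize $\hat M$ to within $1/n$. This is the Hodges–Lehmann type estimator of Geng and Koul, with our $\hat h$ and no trimming.

**Corollary 4.1.** *Assume (2.1), $f\le L$, and $g\in\mathcal G_\omega$ with $\omega(t)=O(1/\log(1/t))$. Assume that $\varepsilon$ has a bounded symmetric density and a finite mean, that $X-h(Z)$ is symmetric about zero given $Z$, and that $Eh(Z)h(Z)'$ is positive definite. Then, for every $p$, $\hat\theta-\theta=O_p(n^{-1/2}+N^{-1/2})$ as $n\wedge N\to\infty$.*

**Proof.** Let $a=n^{-1/2}+N^{-1/2}$, $\zeta=Y-\theta'h(Z)$ and $\eta=\theta'(\hat h-h)(Z)$. Given $Z$, the distribution function $F_Z$ of $\zeta$ has a symmetric, uniformly bounded density. In this proof, constants may depend on the model.

Condition on the validation data. At $t=\theta$, the bracket in $\hat V$ vanishes for $|x|>|e_i(\theta)|$, so the integrated variance of $\hat V$ is $O(1/n)$. Given $Z$, the bracket has mean $F_Z(x+\eta)-F_Z(x-\eta)$, whose square has integral at most $C\eta^2$. By Theorem 2.2, $\hat M(\theta)=O_p(a^2)$, and hence $\hat M(\hat\theta)=O_p(a^2)$.

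Let $\phi,\Phi$ be the standard normal density and distribution function, and put

$$S(t):=-\int\hat V(x,t)\phi(x)dx=\frac1n\sum_i\hat h_i\{2\Phi(e_i(t))-1\}.$$

By the Cauchy–Schwarz inequality, $S(\theta)$ and $S(\hat\theta)$ are $O_p(a)$. For a unit vector $u$ and $\lambda>0$, monotonicity and the boundedness of $h,\hat h$ give

$$u'\{S(\theta)-S(\theta+\lambda u)\}\ge\min(\lambda,1)\ u'\Big\{\frac2n\sum_i\hat h_i\hat h_i'\,\phi(|\zeta_i|+C)\Big\}u.$$

The matrix converges in probability to the positive definite matrix $2E\{h(Z)h(Z)'\phi(|\zeta|+C)\}$. Hence $\min(\|\hat\theta-\theta\|,1)=O_p(a)$. □

## Appendix

We first prove Lemma 3.1 and then the lower bound. Approximating a convolution by a random sample of translates is the idea behind Croot and Sisask (2010). Landau and Russell (2004) used matrix concentration for random averages of translations. Alon and Pham (2025) prove related covering results for sumsets. Here we need weighted operators and a bound that loses nothing when many scales are combined.

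We use the following form of the matrix Bernstein inequality. Let $S_i$ be finitely many independent centered random operators between separable Hilbert spaces, one of which has dimension at most $K$. Suppose $\|S_i\|\le B$, $\|\sum ES_i^*S_i\|\le\sigma^2$ and $\|\sum ES_iS_i^*\|\le\sigma^2$. Then

$$\Pr\Big(\Big\|\sum S_i\Big\|>t\Big)\le8K\exp\Big(-\frac{t^2/2}{\sigma^2+Bt/3}\Big),\qquad t\ge\sigma+B/3.$$

This follows from the intrinsic dimension inequality in Theorem 7.3.1 of Tropp (2015), which builds on work of Minsker. Use $\sigma^2I$ as the variance bound on the small space and the true variance on the other. Each has trace at most $K\sigma^2$, so the intrinsic dimension is at most $2K$. An infinite dimensional space is handled by increasing finite rank projections. Integrating the tail gives

$$\Big\|\sum S_i\Big\|_{(m)}\le C\big\{\sigma\sqrt{m+\log K}+B(m+\log K)\big\},\qquad m\ge1.\tag{A.1}$$

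**Lemma A.1.** *Let $\mathcal E_0,\dots,\mathcal E_\ell,\mathcal F$ be separable Hilbert spaces with $\dim\mathcal E_l\le2^{p2^l}$. Let $M_l:\mathcal E_l\to\mathcal F$ be jointly distributed random operators with*

$$EM_l^*M_l\preceq I,\qquad EM_lM_l^*\preceq I,\qquad\|M_l\|^2\le n2^{-l}.\tag{A.2}$$

*Take $n$ independent copies $(M_{li})_l$ of $(M_l)_l$. Put $S_{li}=M_{li}-EM_l$, $T_l=(n2^l)^{-1/2}\sum_iS_{li}$ and $\Lambda=\|\sum_lT_lT_l^*\|$. Then $E\Lambda^2\le C$, where $C$ depends only on $p$.*

**Proof.** We combine the almost orthogonality principle of Cotlar and Stein (Stein, 1993, Ch. VII) with decoupling by a random partition (de la Peña and Giné, 1999). Fix $l\le k$ and let $m=m_l=2^{l+2}$, so that $m+\log\dim\mathcal E_l\le C2^l$. We claim that

$$\|T_l^*T_k\|_{(m)}\le C_02^{-(k-l)/2}.\tag{A.3}$$

The $S_{li}$ satisfy the first two bounds in (A.2), and $\|S_{li}\|^2\le4n2^{-l}$.

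Consider the diagonal terms $D_i=S_{li}^*S_{ki}$, which map into $\mathcal E_l$. The Cauchy–Schwarz inequality gives $\|ED_i\|\le1$. Each of $\|D_i\|$, $\|ED_i^*D_i\|$ and $\|ED_iD_i^*\|$ is at most $4n2^{-l}$. By (A.1), $\|\sum_iD_i\|_{(m)}\le Cn$.

The sum $\sum_{i\ne j}S_{li}^*S_{kj}$ is four times the average, over all $A\subset\{1,\dots,n\}$, of $W^*W'$, where $W=\sum_{i\in A}S_{li}$ and $W'=\sum_{j\notin A}S_{kj}$. Fix $A$, and let $\Pi$ be the orthogonal projection onto the range of $W$. Its rank is at most $\dim\mathcal E_l$, and $\|W^*W'\|\le\|W\|\,\|\Pi W'\|$. By (A.1), $\|W\|_{(m)}\le C(n2^l)^{1/2}$. Since $W'$ is independent of $W$, the same bound holds for $\Pi W'$ conditionally on $W$. Hence $\|W^*W'\|_{(m)}\le Cn2^l$. Adding the diagonal terms and dividing by $n2^{(l+k)/2}$ proves (A.3).

For fixed $j\ge0$, put $y_l=2^{j/2}\|T_l^*T_{l+j}\|/(2C_0)$. Then $Ey_l^{m_l}\le2^{-m_l}$, so

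$$E\max_ly_l^2\le1+\sum_lEy_l^{m_l}\le2.$$

Now $\Lambda$ is the norm of the block matrix $(T_l^*T_k)_{l,k}$. Splitting this matrix into its diagonals gives $\Lambda\le2\sum_{j\ge0}\max_l\|T_l^*T_{l+j}\|$. Thus $\|\Lambda\|_{(2)}\le C\sum_j2^{-j/2}$. □

**Proof of Lemma 3.1.** Put $\tau=2L\delta_n$. Functions on $Q$ are extended by zero.

*Step 1: reduction to step functions.* Choose $\ell$ with $n\le2^\ell<2n$. For $0\le l\le\ell$, partition $Q$ into dyadic cubes of side $2^{-2^l}$, and let $\mathcal E_l$ be the space of functions constant on these cubes. For $\gamma\in\mathcal G_\omega$, let $\gamma_l\in\mathcal E_l$ equal the infimum of $\gamma$ on each cube.

Since $n\delta_n\ge\omega(1/2)\ge1/2$, we have $\gamma_0\le L\le n\tau$. For $1\le l\le\ell$ we have $2^{l-1}\le n$, so

$$0\le\gamma_l-\gamma_{l-1}\le L\omega(2^{-2^{l-1}})\le n\tau2^{-l}.$$

Thus $\gamma_\ell$ belongs to the compact convex set

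$$\mathcal K:=\Big\{\sum_{l=0}^\ell\varphi_l:\ \varphi_l\in\mathcal E_l,\ 0\le\varphi_l\le n\tau2^{-l}\Big\}.$$

Also $\|\gamma-\gamma_\ell\|_1\le L\omega(2^{-n})\le\tau$, so $H(\gamma*\nu,\gamma_\ell*\nu)\le\sqrt\tau$ for every subprobability measure $\nu$. It therefore suffices to prove the lemma with $\mathcal K$ in place of $\mathcal G_\omega$ and $g_\ell$ in place of $g$. We make these replacements in $d$ and $\Xi_n$.

*Step 2: weights for a ball.* Fix $D\ge\sqrt\tau$. The set $\mathcal B=\{\gamma\in\mathcal K:d(\gamma)\le D\}$ is nonrandom, nonempty, compact and convex. Let $a\in\mathcal B$ maximize

$$\int_Q\log(a+\tau)+\int_{2Q}\log(a*\mu+\tau).$$

This is the device familiar from $D$-optimal design (Kiefer and Wolfowitz, 1960). Define $\rho$ on $2Q$ and $w$ on $Q$ by

$$\rho:=a*\mu+\tau,\qquad\frac1{w(u)}:=\frac1{a(u)+\tau}+\int\frac{\mu(dx)}{\rho(u+x)}.$$

For $\gamma\in\mathcal B$, the derivative of the objective at $a$ in the direction $\gamma-a$ is nonpositive. Hence

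$$\int_Q\frac\gamma w=\int_Q\frac\gamma{a+\tau}+\int_{2Q}\frac{\gamma*\mu}\rho\le1+2^p.\tag{A.4}$$

The definition of $w$ also gives

$$w\le a+\tau\le3n\tau,\qquad w*\mu\le\rho,\qquad w(u)\int\frac{\mu(dx)}{\rho(u+x)}\le1.\tag{A.5}$$

Give $\mathcal E_l$ the norm of $L_2(Q,du/w)$, let $\mathcal F=L_2(2Q,dz/\rho)$, and define

$$(M_l\varphi)(z):=\xi(X)\varphi(z-X)\,I\{w(z-X)\le n2^{-l}\rho(z)\}.$$

We check (A.2). The indicator gives $\|M_l\|^2\le n2^{-l}$. The last bound in (A.5), with $\xi^2\le\xi$, gives $E\|M_l\varphi\|^2\le\|\varphi\|^2$. For $y\in\mathcal F$, the Cauchy–Schwarz inequality gives

$$E\|M_l^*y\|^2\le E\Big\{\xi(X)\int_Q\frac{w(u)\,y(u+X)^2}{\rho(u+X)^2}du\Big\}=\int_{2Q}\frac{(w*\mu)\,y^2}{\rho^2}\le\|y\|^2.$$

So Lemma A.1 applies.

*Step 3: the deviation on a ball.* For $\gamma=\sum_l\varphi_l\in\mathcal B$, write

$$\gamma*(\mu_n-\mu)=e_1+e_2,\qquad e_1:=\sum_l(2^l/n)^{1/2}\,T_l\varphi_l.$$

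Since $2^l\varphi_l^2/n\le\tau\varphi_l$, (A.4) yields

$$\|e_1\|_{\mathcal F}^2\le\Lambda\sum_l\frac{2^l}n\int_Q\frac{\varphi_l^2}w\le(1+2^p)\Lambda\tau.\tag{A.6}$$

The term $e_2$ collects what the indicators removed. Summing a geometric series,

$$\sum_l\varphi_l(u)\,I\{n2^{-l}<w(u)/\rho(z)\}\le2\tau w(u)/\rho(z).$$

Therefore $\int|e_2|\le2\tau(\bar\chi+E\bar\chi)$, where $\bar\chi$ is the average of

$$\chi_k:=\xi(X_k)\int_Q\frac{w(u)}{\rho(u+X_k)}du,\qquad k\le n.$$

By (A.5), $E\chi_k\le1$ and $0\le\chi_k\le3n$. So $E\bar\chi^2\le4$.

Write $v=\gamma*\mu$ and $v_n=\gamma*\mu_n$. We claim that on $2Q$,

$$(\sqrt{v_n}-\sqrt v)^2\le2|e_2|+\frac{16e_1^2}\rho+\frac{4|e_1|}{\sqrt\rho}\,|\sqrt\rho-\sqrt v|.\tag{A.7}$$

If $|e_1|\le|e_2|$, the left side is at most $2|e_2|$. Otherwise it is at most $\min(2|e_1|,4e_1^2/v)$. Use the second entry when $\rho\le4v$. When $\rho>4v$, use the first entry and $\sqrt\rho\le2(\sqrt\rho-\sqrt v)$. This proves (A.7).

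Because $a,\gamma\in\mathcal B$, we have $H(\rho,v)\le(2^p\tau)^{1/2}+2D\le CD$. Integrate (A.7) and use (A.6). With $\Theta_D:=C(1+\Lambda+\bar\chi)$, we obtain

$$\sup_{\gamma\in\mathcal B}H^2(\gamma*\mu_n,\gamma*\mu)\le\tau\Theta_D+D(\tau\Theta_D)^{1/2},\qquad E\Theta_D^2\le C.$$

The arithmetic–geometric mean inequality then gives

$$\sup_{\gamma\in\mathcal B}H(\gamma*\mu_n,\gamma*\mu)\le\frac{\alpha D}4+\frac3\alpha(\tau\Theta_D)^{1/2}.\tag{A.8}$$

*Step 4: combining the balls.* Apply (A.8) with $D_j=2^j\sqrt\tau$, $j\ge0$. Every $\gamma$ has either $d(\gamma)\le D_0$, or $D_j/2<d(\gamma)\le D_j$ for some $j\ge1$. Hence

$$\frac{\Xi_n^2}\tau\le\Big(1+\frac3\alpha\Theta_{D_0}^{1/2}\Big)^2+\sum_{j\ge1}\Big(\frac3\alpha\Theta_{D_j}^{1/2}-\alpha2^{j-2}\Big)_+^2.$$

Since $(x-y)_+^2\le x^4/y^2$ for $x,y>0$, the $j$th summand has expectation at most $C_\alpha4^{-j}$. Thus $E\Xi_n^2\le C_\alpha\tau$. □

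**Proof of the lower bound in Theorem 2.1.** We use the methods of Assouad and Fano; see Tsybakov (2009, Ch. 2). All error densities below are symmetric about zero.

*Part 1: $R_N\ge cb_N^{-p/r}/N$.* Put $J=\lfloor1/b_N\rfloor$ and $b=1/(8J)$, so that $b_N/8\le b\le b_N/4$. Let $v=(1/8,0,\dots,0)$ and $m=\frac12(b/4)^{p(1-1/r)}$. Let $P$ spread mass $m/2$ uniformly on each of the cubes $(b/4)Q$ and $v+(b/4)Q$, and mass $1-m$ uniformly on $Q\cap\{x_1\le-1/4\}$. Then $\|f\|_r\le5$.

Tile $[1/4,3/8]^p$ by cubes $u_j+bQ$, $1\le j\le J^p$. Fix a smooth $\psi$ with $0\le\psi\le1$, supported in the interior of $Q$ and equal to one on $Q/2$. Fix a smooth symmetric density $g_0$ supported in $Q/4$. For $\sigma\in\{0,1\}^{J^p}$, define

$$g_\sigma(u):=\lambda g_0(u)+\omega(b)\sum_j\sum_\pm\psi\Big(\frac{\pm u-u_j-\sigma_jv}b\Big).$$

The normalizing constant $\lambda\in[3/4,1]$ does not depend on $\sigma$. The bumps have disjoint supports. By (2.2), or by differentiation when $\omega(t)=t^2$, we have $g_\sigma\in\mathcal G_\omega$ if $L\ge L_0(p)$.

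Let $z\in W_j:=u_j+v+(b/8)Q$. If $x_1\le-1/4$, then $z-x\notin Q$. On the small cube centered at $0$ we have $g_\sigma(z-x)=\sigma_j\omega(b)$. On the one centered at $v$ we have $g_\sigma(z-x)=(1-\sigma_j)\omega(b)$. Therefore

$$f_Z=m\omega(b)/2,\qquad h=(1-\sigma_j)v\qquad\text{on }W_j.$$

The $W_j$ are disjoint. For two values of $\sigma$ that differ only at $j$, the losses of any estimate on $W_j$ sum to at least $cm\omega(b)b^p$. The total variation distance between the corresponding laws of the sample is at most $2Nb^p\omega(b)\le1/2$. Averaging over $\sigma$ and summing over $j$,

$$R_N\ge cJ^pb^pm\,\omega(b)\ge c\,b_N^{p(1-1/r)}\omega(b_N)=c\,b_N^{-p/r}/N.$$

Here we used $\omega(b)\ge\omega(b_N)/64$.

*Part 2: $R_N\ge c\,\omega(2^{-N})$.* Part 1 gives $R_N\ge c/N$. So we may assume that $\omega$ is a modulus and that $N$ exceeds an absolute constant.

First let $p=1$. Put $\eta=\omega(2^{-N})$ and $c_k(x)=\cos(32\pi kx)$ for the integers $2^N<k\le2^{N+1}$. Let $\kappa=-1$ on $[0,1/16)$ and $\kappa=1$ on $[1/16,1/8]$. Let $g_0$ now be the triangular density on $[-1/8,1/8]$. Define the densities

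$$f_k:=8(1+\kappa c_k/4)\ \text{ on }[0,1/8],\qquad g_k:=(1-\eta)g_0+\eta(1+c_k/4)\ \text{ on }Q.$$

Then $f_k,g_k\le10$. By (2.2),

$$|g_k(u)-g_k(u')|\le64|u-u'|+16\pi\eta\min(1,2^N|u-u'|)\le120\,\omega(|u-u'|).$$

So these pairs are admissible for every $r$ when $L\ge120$.

For $z\in W:=[1/4,1/2]$ and $x\in[0,1/8]$, we have $z-x\in Q$ and $g_0(z-x)=0$. Each half of $[0,1/8]$ contains a whole number of periods of $c_k$. Also

$$2c_k(x)c_k(z-x)=c_k(z)+c_k(2x-z),\qquad\int\kappa=0,\qquad\int x\kappa(x)\,dx=\frac1{256}.$$

Integrating the oscillating terms by parts, we find that uniformly on $W$,

$$f_Z(z)=\eta,\qquad h(z)=\frac1{16}+\frac{c_k(z)}{1024}+O(1/k).$$

The $c_k$ are orthogonal on $W$, with squared norm $1/8$. For large $N$, the $2^N$ calibration functions thus have pairwise squared distances at least $c\eta$ in $L_2(W,\eta\,dz)$.

Compare $(f_k,g_k)$ with the pair obtained by deleting the cosine terms. Each of the two $\chi^2$ divergences is at most $1/16$, so the Kullback–Leibler divergence for the whole sample is at most $N/8$. By Fano's inequality, any estimator of a uniformly chosen $k$ errs with probability at least

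$$1-\frac{N/8+\log2}{N\log2}\ge\frac12,\qquad N\ge4.$$

Apply this to the index whose calibration function is nearest to $\hat h$. This gives $R_N\ge c\eta$.

For $p>1$, append independent uniform coordinates to $X$ and to $U$. The class conditions, the divergences, the first coordinate of $h$ and the separation on $\{z_1\in W\}$ are unchanged. Parts 1 and 2 together prove the lower bound. □
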